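# The Computational Price of Gap-Dependent Speedup in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ agents face the same tabular Markov decision process (MDP), the $1/\Delta_{\min}$ term in the total regret of federated $Q$-learning does not grow with $M$. We determine how much of this speedup remains when the agents face different MDPs that agree only on the optimal action at each state. Statistically, all of it remains. For polynomial-time algorithms, the optimal leading term is instead $\min\{M,\sqrt{M/C_{st}}\}/\Delta_{\min}$, up to factors polynomial in the size of one MDP and an arbitrarily small power of $M$. Here $C_{st}$ is the smallest visiting probability on the support of the optimal policy. One communication round attains this rate. The matching lower bound assumes the hardness of learning sparse parities with noise, and holds with two actions, known transitions and unlimited communication. In particular, collaboration can reduce regret by nearly a factor of $M$ while no efficient algorithm gains any fixed power of $M$.

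## 1. Introduction

In federated reinforcement learning (FRL), $M$ agents explore in parallel and pool information through a server. Suppose they face copies of one episodic MDP with $S$ states, $A$ actions and horizon $H$, and each takes $T$ steps. In the worst case, collaboration then reduces the regret per agent at the rate $1/\sqrt M$ (Zheng et al., 2024). Zhang, Zheng and Xue (2025a) found a stronger effect under a positive suboptimality gap $\Delta_{\min}$. The leading term of their total regret is $O(H^6SA\log(MSAT)/\Delta_{\min})$, so the regret per agent falls at the rate $1/M$. Zhang et al. (2025b) improved the dependence on $H$.

In applications, agents rarely have identical environments. Regret bounds for heterogeneous FRL typically assume that the models are close, and contain a term linear in $T$ that scales with their distance (Labbi et al., 2025; Liang et al., 2026). The gap-dependent viewpoint suggests a different notion of similarity. Regret is caused only by wrong actions, and very different environments can have the same right actions. We call agents *aligned* if they have the same unique optimal action at every state and step. Our first question is:

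> *Does the $1/M$ rate survive when the agents share nothing but their optimal actions?*

Averaging value functions does not work for aligned agents, because their values can be unrelated. Still, there is no obvious computational obstacle. Each MDP is tabular, each agent can learn it in polynomial time, and solving any one of the MDPs solves all of them. This leads to a second question:

> *How much speedup can aligned agents obtain in polynomial time?*

**Table 1.** Leading term of the total regret, omitting polynomial factors in $S,A,H,\log(MT)$.

| Agents | Computation | Leading term | Reference |
|---|---|---|---|
| Identical | Polynomial | $1/\Delta_{\min}$ | Zhang et al. (2025a,b) |
| Learning alone | Polynomial | $M/\Delta_{\min}$ | Simchowitz and Jamieson (2019) |
| Aligned | Unrestricted | $1/\Delta_{\min}$ | Theorem 3.1 |
| Aligned | Polynomial | $\min\{M,\sqrt{M/C_{st}}\}/\Delta_{\min}$ | Theorem 3.2 (upper), Theorem 3.3 (conditional lower) |

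**Summary of Our Contributions.** We answer both questions, and the two answers differ.

**Full Statistical Speedup (Theorem 3.1).** Aligned agents can achieve an $M$-free leading term with $O(H\log T)$ communication rounds, however different their transitions and rewards are.

**Optimal Polynomial-Time Speedup (Theorems 3.2 and 3.3).** Under a standard average-case assumption, the best leading term in polynomial time is
$$\frac{\min\{M,\sqrt{M/C_{st}}\}}{\Delta_{\min}}.\tag{1}$$
Zhang et al. (2025a) introduced $C_{st}$ for identical agents, where it affects only their communication bound, and only logarithmically. For aligned agents it determines the speedup of efficient algorithms. If the optimal policy visits its support often, the rate $1/M$ degrades to $1/\sqrt M$. If $C_{st}\le1/M$, the speedup disappears.

**Technical Novelty.** The main difficulty is the lower bound. Encoding a parity in a reward does not give aligned agents: after a mistake, an agent should make a second mistake to repair the parity. Adding rewards that discourage this reveals the secret. We resolve the conflict with sums of parities that are almost monotone, placed on overlapping time windows (Lemma 5.1). Each window supplies a hidden gap that corrects the preceding ones, so only the last steps need a direct reward (Lemma 5.2). A second obstacle is that one agent's model determines the secret, so a reduction cannot construct even one of the MDPs. We show that it can nevertheless simulate interaction with all of them (Lemma 5.4).

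## 2. Background and Problem Formulation

### 2.1 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$, and use the convention $0/0=0$. The notation $X\lesssim Y$ hides a fixed polynomial in $S,A,H$ and $\log(2MT)$.

**Tabular Episodic MDPs.** Agent $m\in[M]$ has an MDP with state set $\mathcal S$, action set $\mathcal A$ and horizon $H$. It has its own initial distribution, transition kernels $\mathbb P_h^m$, and random rewards in $[0,1]$ with means $r_h^m$.

**Policies and Value Functions.** The value functions of a policy $\pi$ are $V_h^{m,\pi}$ and $Q_h^{m,\pi}$, and the optimal ones are $V_h^{m,\star}$ and $Q_h^{m,\star}$. Let $J^m(\pi)$ be the expected return, and let $d_h^{m,\pi}(s,a)$ be the probability of visiting $(s,a)$ at step $h$. For a distribution $q$ over policies, $d_h^{m,q}=\mathbb E_{\pi\sim q}d_h^{m,\pi}$.

**Suboptimality Gap.** Let $\Delta_h^m(s,a)=V_h^{m,\star}(s)-Q_h^{m,\star}(s,a)$, and let $\Delta_{\min}$ be its smallest positive value over all $(m,h,s,a)$.

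**Definition 2.1.** The system is *aligned* if there is a deterministic policy $\pi^\star$ such that, for all $(m,h,s)$, the only action with $\Delta_h^m(s,a)=0$ is $\pi_h^\star(s)$.

**Definition 2.2.** Let $\mathbb P^{m,\star}_{s,h}$ be the probability that agent $m$ is in state $s$ at step $h$ under $\pi^\star$. The *optimal support* consists of the pairs $(s,h)$ for which this is positive for some $m$. Define $C_{st}$ as the minimum of $\mathbb P^{m,\star}_{s,h}$ over all agents and all pairs in the optimal support.

For identical agents this is the definition of Zhang et al. (2025a). We allow $C_{st}=0$, in which case (1) means $M/\Delta_{\min}$.

### 2.2 The Federated RL Framework

Each agent plays $U$ episodes, so $T=HU$. Agents run synchronously and may use different policies $\pi^{m,u}$. Each is compared with its own optimum:
$$\mathrm{Regret}(T)=\sum_{m,u}\big(J^m(\pi^\star)-J^m(\pi^{m,u})\big).$$
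By the Bellman equations, the expected regret equals the expected sum of the gaps of all actions taken. An algorithm runs in *polynomial time* if its total computation is polynomial in $S,A,H,M,T$.

### 2.3 The Hardness Assumption

A *noisy $k$-parity sample* of $x\in\{\pm1\}^n$ consists of a uniform tuple of distinct indices $(j_1,\dots,j_k)$ and the label $x_{j_1}\cdots x_{j_k}$, flipped independently with probability $1/4$.

**Assumption 2.3 (Sparse parities with noise).** For every $c>0$ there is an odd $k$ for which no randomized polynomial-time algorithm, given $n^c$ independent samples of a uniform $x$, outputs $x$ with probability at least $1/2$ for all large $n$.

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003), and are used in learning theory by Daniely (2016). Known polynomial-time algorithms need about $n^{k/2}$ samples. This threshold is supported by statistical query lower bounds (Feldman et al., 2015) and by sum-of-squares lower bounds for refutation (Kothari et al., 2017).

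## 3. Performance Guarantees

### 3.1 Algorithms

For the upper bounds we prepend a step with one state and one action, so that the initial state is known. Let $\Lambda=\lceil c_0SAH\log(2SAMT)\rceil$ for a large absolute constant $c_0$.

**Exploration Subroutine.** The inputs are a group of agents with weights $\omega_m>0$, a set $\Pi$ of deterministic Markov policies, and a batch size $L$. For $h=1,\dots,H$, do the following.

1. Let $\tilde d_h^{m,\pi}$ be the occupancy under the substochastic kernels $\tilde{\mathbb P}^m_1,\dots,\tilde{\mathbb P}^m_{h-1}$ computed so far. Choose a distribution $q_h$ on $\Pi$ with
$$\sum_m\omega_m\sum_{s,a}\frac{\tilde d_h^{m,\pi}(s,a)}{\tilde d_h^{m,q_h}(s,a)}\le(SA)^2\sum_m\omega_m\qquad\text{for all }\pi\in\Pi.\tag{2}$$
2. Each agent plays $2L$ episodes, drawing each policy independently from $q_h$, and keeps only the observations from step $h$.
3. The first $L$ episodes are *steering data*. From their visit counts $\tilde N_h^m(s,a)$ and transition frequencies $f_h^m$, set
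$$\tilde{\mathbb P}_h^m(s'|s,a)=\frac{\big[f_h^m(s'|s,a)-3H\Lambda/(\tilde N_h^m(s,a)\vee1)\big]_+}{1+1/(4H)}.$$
4. The other $L$ episodes are *evaluation data*. They give counts $N_h^m(s,a)$ and empirical estimates $\hat r_h^m,\hat{\mathbb P}_h^m$.

All estimates are zero at unvisited pairs. We write $\hat V,\hat Q,\hat J$ for values in the model $(\hat r,\hat{\mathbb P})$.

**Fed-Eliminate.** Start with the set $\Pi$ of all deterministic Markov policies. In epoch $\ell=0,1,\dots$, let $L=2^\ell$, and let $Z$ be the set of pairs $(s,h)$ on which the policies in $\Pi$ disagree.

1. Each agent plays a common policy from $\Pi$ for $L$ episodes. If a fraction $f_m$ of them visit $Z$, set $\hat p_m=2f_m+4\Lambda/L$. Let $\hat p$ be the average of the $\hat p_m$.
2. All agents run the subroutine together, with $\omega_m=\hat p_m+\hat p$.
3. Each agent plays a common policy from $\Pi$ for $L$ more episodes. Let $\hat\mu^m(s,h)$ be the fraction whose first visit to $Z$ is at $(s,h)$.
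4. Give $\pi$ the score $\frac1M\sum_{m,s,h}\hat\mu^m(s,h)\hat V_h^{m,\pi}(s)$. Keep the policies whose score is within $2\varepsilon_\ell$ of the best, where $\varepsilon_\ell=\Lambda^6\big(\sqrt{\hat p/(ML)}+1/L\big)$.

**Fed-Commit.** Each agent keeps a set of active actions for every $(s,h)$, initially all actions. In epoch $\ell=0,1,\dots$, it runs the subroutine alone, with $L=2^\ell$ and the policies that use only active actions. In its empirical MDP restricted to these actions, it computes the gaps $\hat\Delta_h(s,a)$ and the largest probability $\hat R_h(s)$ of reaching $(s,h)$. It deactivates $(s,a,h)$ if $\hat R_h(s)\hat\Delta_h(s,a)>2\Lambda^6/\sqrt L$.

The last epoch is the first one with
$$L\ge L_0:=\frac{\Lambda^{10}}{C_{st}}\Big(1+\frac1{M\Delta_{\min}^2}\Big).$$
The agents then upload their empirical models and the action sets used in that epoch. For $h=H,\dots,1$, the server chooses $\hat\pi_h(s)$ to maximize $\sum_m\hat Q_h^{m,\hat\pi}(s,a)$ among the actions that were active for every agent. All agents play $\hat\pi$ thereafter.

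### 3.2 Gap-Dependent Regret Upper Bounds

**Theorem 3.1.** On every aligned system, Fed-Eliminate uses $O(H\log T)$ communication rounds and satisfies
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\min\Big\{\frac1{\Delta_{\min}},\sqrt{MT}\Big\}+M.$$

Fed-Eliminate does not need to know $\Delta_{\min}$ or $C_{st}$, but it maintains exponentially many policies.

**Theorem 3.2.** On every aligned system with $C_{st}>0$, Fed-Commit runs in polynomial time, communicates at most once, and satisfies
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\frac{\sqrt{M/C_{st}}}{\Delta_{\min}}+\frac M{\sqrt{C_{st}}}.$$

The polynomial-time algorithm of Simchowitz and Jamieson (2019) has expected regret $\lesssim1/\Delta_{\min}$ on a single MDP. Run it separately at each agent if $C_{st}<1/M$, and run Fed-Commit otherwise. Given $\Delta_{\min}$ and $C_{st}$, this attains (1) with an additive term $\lesssim M^{3/2}$.

### 3.3 Computational Lower Bound

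**Theorem 3.3.** Suppose Assumption 2.3 holds. Fix integers $\alpha\ge1$, $\beta\ge2$ and $0\le\theta\le\beta$, and any polynomial-time algorithm. For infinitely many $n$, there is an aligned system with
$$A=2,\quad S=\Theta(n),\quad H=O(\log n),\quad M=n^\beta,\quad U=n^{2\alpha},\quad \frac{n^{-\theta}}{6HS^2}\le C_{st}\le n^{-\theta},$$
on which
$$\mathbb E[\mathrm{Regret}(T)]=\Omega\bigg(\max\bigg\{\frac{\sqrt{M/C_{st}}}{S^7\Delta_{\min}},\ \frac{M\sqrt U}{S^3}\bigg\}\bigg).$$
The constants depend only on $\beta$. The bound holds even if communication is unlimited and the algorithm is given $\Delta_{\min}$, $C_{st}$, and all transition kernels and initial distributions.

**Corollary 3.4.** Under Assumption 2.3, for all constants $\gamma,c>0$, no polynomial-time algorithm satisfies either of the following bounds on all aligned systems:
$$\mathbb E[\mathrm{Regret}(T)]\lesssim M^{-\gamma}\,\frac{\min\{M,\sqrt{M/C_{st}}\}}{\Delta_{\min}}+M^c,\qquad \mathbb E[\mathrm{Regret}(T)]\lesssim M^{1-\gamma}\sqrt T+M^c.$$

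*Proof.* Choose $\beta$ so that $M^\gamma$ dominates the hidden polynomial times $S^8$. Then choose $\alpha$ so that $M\sqrt U/S^3$ dominates the additive term. Both bounds now contradict Theorem 3.3. ∎

The ratio $\theta/\beta$ can be any rational number in $[0,1]$, so (1) is tight throughout the range $1/M\le C_{st}\le1$. Theorem 3.1 applies to the same systems, so the obstruction is purely computational. The second bound in the corollary shows that the worst-case rate $\sqrt{MT}$ is also out of reach in polynomial time.

## 4. Bounding the Regret from Above

We use at most $A^{SH}(2SAMT)^{O(1)}$ concentration inequalities, each with conditional failure probability at most $2e^{-\Lambda}$. For large $c_0$, they all hold with probability at least $1-1/(MT)$. Failure contributes $O(1)$ to the expected regret, so we state the lemmas on the success event. Both are proved in Appendix B.

**Lemma 4.1 (Coverage).** A distribution satisfying (2) exists. For one agent and a policy class given by action sets, it can be found in polynomial time. After the subroutine, every $\pi\in\Pi$ satisfies
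$$\sum_m\omega_m\Gamma^m(\pi)\le\frac{\Lambda^5}L\sum_m\omega_m,\qquad\text{where }\ \Gamma^m(\pi)=\sum_{h,s,a}\frac{d_h^{m,\pi}(s,a)}{N_h^m(s,a)\vee1}.$$

The next lemma evaluates a policy separately in each agent's model. The errors then average out although the models differ. For a measure $\mu$ on state-step pairs, write $\langle\mu,V\rangle=\sum_{s,h}\mu(s,h)V_h(s)$.

**Lemma 4.2 (Pooling).** Suppose the agents run the subroutine, together or separately. Fix subprobability measures $\mu^m$ beforehand, and let $v_h^{m,\pi}(s,a)$ be the occupancy of $\pi$ started from $\mu^m$. For every deterministic Markov policy $\pi$,
$$-\sigma-H\sum_{m,h,s,a}v_h^{m,\pi}(s,a)\,\mathbb I[N_h^m(s,a)=0]\ \le\ \sum_m\langle\mu^m,\hat V^{m,\pi}-V^{m,\pi}\rangle\ \le\ \sigma,$$
where $\sigma^2=\Lambda^4\sum_{m,h,s,a}v_h^{m,\pi}(s,a)^2/(N_h^m(s,a)\vee1)$.

### 4.1 Proof of Theorem 3.1

Fix an epoch. All policies in $\Pi$ behave identically until they reach $Z$. Hence the law $\mu^m$ of the first visit to $Z$ does not depend on $\pi\in\Pi$, and neither does $J^m(\pi)-\langle\mu^m,V^{m,\pi}\rangle$. Let $p_m$ be the total mass of $\mu^m$, and let $p$ be the average of the $p_m$. Bernstein's inequality gives $|f_m-p_m|\le p_m/2+2\Lambda/L$, so
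$$p_m\le\hat p_m\le3p_m+8\Lambda/L.$$

**Accuracy of the scores.** Lemma 4.1 gives
$$\sum_mp_m\Gamma^m(\pi)\le2\Lambda^5M\hat p/L,\qquad\sum_m\Gamma^m(\pi)\le2\Lambda^5M/L.$$
Since $v_h^{m,\pi}\le\min\{p_m,d_h^{m,\pi}\}$, Lemma 4.2 yields
$$\Big|\frac1M\sum_m\langle\mu^m,\hat V^{m,\pi}-V^{m,\pi}\rangle\Big|\le\Lambda^2\sqrt{\frac{2\Lambda^5\hat p}{ML}}+\frac{2H\Lambda^5}L.$$
Given the empirical models, the score is an average of $ML$ independent variables in $[0,H]$ with average second moment at most $H^2p$. Replacing $\mu^m$ by $\hat\mu^m$ therefore adds at most $H\sqrt{2\Lambda p/(ML)}+H\Lambda/(ML)$, by Bernstein's inequality.

The total error is at most $\varepsilon_\ell$. Thus $\pi^\star$ survives, and every survivor satisfies
$$\frac1M\sum_m\big(J^m(\pi^\star)-J^m(\pi)\big)\le4\varepsilon_\ell.\tag{3}$$

**Shrinking disagreement.** If $(s,h)\in Z$ in epoch $\ell+1$, some survivor $\pi$ differs from $\pi^\star$ there. Couple the two policies until their first different action. For agent $m$, this occurs with probability at least $\mathbb P^{m,\star}_{s,h}$, and the action has gap at least $\Delta_{\min}$. By (3) and a union bound over $Z$, in epoch $\ell+1$ we have $p\le4SH\varepsilon_\ell/\Delta_{\min}$.

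Put $y_\ell=2^\ell\varepsilon_\ell$. Then $y_0\le\Lambda^7$ and
$$y_{\ell+1}\le\Lambda^7\Big(\sqrt{\frac{y_\ell}{M\Delta_{\min}}}+1\Big)\le\frac{y_\ell}2+\frac{\Lambda^{14}}{M\Delta_{\min}}+\Lambda^7.$$
It follows that $y_\ell\lesssim1/(M\Delta_{\min})+1$. Using $p\le1$ instead gives $y_\ell\lesssim\sqrt{2^\ell/M}+1$.

At any time, all agents draw their policies from the same distribution on $\Pi$. By (3), epoch $\ell+1$ costs at most $M(2H+2)2^{\ell+1}\cdot4\varepsilon_\ell\lesssim My_\ell$. There are $O(\log T)$ epochs, each with $H+2$ rounds. ∎

### 4.2 Proof of Theorem 3.2

**Before communication.** Fix an agent and an epoch in which $\pi^\star$ is active, and drop the index $m$. Lemmas 4.1 and 4.2 give $|\hat J(\pi)-J(\pi)|\le\varepsilon:=\Lambda^6/\sqrt L$ for every active $\pi$.

Let $R_h(s)$ be the largest probability with which an active policy reaches $(s,h)$. Then
$$R_h(s)\Delta_h(s,a)=\max_{\pi_{<h}}\Big[\max_{\pi_{\ge h}}J(\pi)-\max_{\pi_{\ge h}:\,\pi_h(s)=a}J(\pi)\Big],$$
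with all maxima over active policies. The same identity holds in the empirical model, so $|\hat R\hat\Delta-R\Delta|\le2\varepsilon$. Hence $\pi^\star$ stays active, and every remaining action has $R\Delta\le4\varepsilon$.

Every policy in the next epoch is therefore $4SH\varepsilon$-optimal. Summing over epochs and agents, the regret before communication is $\lesssim M\sqrt{L_0}$, which is the claimed bound.

**After communication.** We show by backward induction that $\hat\pi=\pi^\star$ on the optimal support, so there is no further regret. Fix $(s,h)$ in this support. Let $\pi$ be active for all agents in the last epoch, and equal to $\pi^\star$ before step $h$.

Apply Lemma 4.2 with every $\mu^m$ equal to the point mass at $(s,h)$. We have $v^{m,\pi}\le\min\{1,d^{m,\pi}/C_{st}\}$, so
$$\frac\sigma M\le\Lambda^2\sqrt{\frac{\Lambda^5}{C_{st}ML}}<\frac{\Delta_{\min}}2.$$
Let $\bar V=\frac1M\sum_mV_h^{m,\star}(s)$. For a candidate action $a\ne\pi_h^\star(s)$, take $\pi_h(s)=a$ and $\pi=\hat\pi$ after step $h$. The upper bound in Lemma 4.2 gives
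$$\frac1M\sum_m\hat Q_h^{m,\hat\pi}(s,a)<\bar V-\Delta_{\min}/2.$$

Next take $\pi=\pi^\star$. Since $\Gamma^m(\pi^\star)\le\Lambda^5/L<C_{st}$, every agent has sampled the optimal action at every pair of the support. The zero-count term in Lemma 4.2 vanishes, and
$$\frac1M\sum_m\hat V_h^{m,\pi^\star}(s)>\bar V-\Delta_{\min}/2.$$
Empirical transitions under $\pi^\star$ do not leave the support. By the induction hypothesis, $\hat Q_h^{m,\hat\pi}(s,\pi_h^\star(s))=\hat V_h^{m,\pi^\star}(s)$. The server thus selects $\pi^\star_h(s)$.

All computations are dynamic programs on tabular MDPs, so the running time is polynomial. ∎

## 5. Bounding the Regret of Polynomial-Time Algorithms from Below

Let $k$ be the odd integer given by Assumption 2.3 for $c=9\beta+2$. Throughout this section $n\to\infty$, while $\alpha,\beta,\theta,k$ are fixed. The lemmas are proved in Appendix C.

### 5.1 Almost Monotone Sums of Parities

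Divide the steps into *blocks* of length $w$. For $b\ge3$, the *window* $I_b$ consists of blocks $b-2,b-1,b$, and has $W=3w$ steps. For a sign sequence $z$, write $z_E=\prod_{t\in E}z_t$, and let $\bar z_b$ be the average of $z$ on $I_b$. For a list $\mathcal E_b$ of $k$-subsets of $I_b$, define
$$\psi_b(z)=\frac1{|\mathcal E_b|}\sum_{E\in\mathcal E_b}z_E,\qquad\partial_t\psi_b(z)=\frac1{|\mathcal E_b|}\sum_{E\in\mathcal E_b:\,t\in E}z_{E\setminus\{t\}}.$$

**Lemma 5.1.** Let $\delta=3^{-k}/7$. There are a constant $w\ge k$ and lists $\mathcal E_b$ of size $W^4$, periodic up to translation, such that:

(a) $\big|\frac Wk\partial_t\psi_b(z)-\bar z_b^{\,k-1}\big|\le\delta$ for all $b\ge3$, $t\in I_b$ and $z$;

(b) any two different entries, from the same list or different lists, share at most $8$ steps.

Because $k-1$ is even, (a) says that $\psi_b$ is almost increasing in each coordinate. It is strictly increasing in the first block whenever the other two blocks are all $+1$.

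### 5.2 The Hard Systems

Set
$$\epsilon=n^{-\alpha-2},\quad B_1=\lfloor\theta\log_2n\rfloor,\quad\rho=2^{-B_1},\quad B=B_1+\lceil\log_4(\rho M)\rceil+2,\quad H=Bw.$$
Give block $b$ the amplitude $\lambda_b=2^{-(b-B_1-1)_+}$. Then
$$U\epsilon^2=n^{-4},\qquad \frac1{4\sqrt{\rho M}}\le\lambda_B\le\frac1{2\sqrt{\rho M}}.\tag{4}$$
Set $\psi_b=0$ for $b<3$ and $b>B$.

The actions are $\pm1$, and the states are
$$\mathcal S=\big([n]\times\{\pm1\}^{W-1}\big)\cup\{\bot,\circ\}.$$
An ordinary state has a label $i\in[n]$ and a memory. At step $h$, the memory is read as the previous actions $a_{h-W+1},\dots,a_{h-1}$.

A system is specified by a secret $x\in\{\pm1\}^n$ and, for each agent, a sequence of distinct labels $i_1^m,\dots,i_H^m$. A state is *live* for agent $m$ at step $h$ if its label is $i_h^m$. Write $z_t=a_tx_{i_t^m}$. At a step $h$ in block $b$, the MDP of agent $m$ is as follows.

- **Live states.** The action $a_h$ earns a Bernoulli reward with mean
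$$\frac12+\frac{\epsilon\lambda_b}4\Big(\mathbb I[h=bw]\,\psi_b(z)+\mathbb I[b\ge B-1]\,z_h\Big).\tag{5}$$
The next state has label $i_{h+1}^m$ and the updated memory. At the end of each of the first $B_1$ blocks, the agent instead moves to $\bot$ with probability $1/2$.
- **Other ordinary states.** At label $i$, the action $a$ earns a Bernoulli reward with mean $\frac12+\frac{\epsilon\lambda_B}4ax_i$. The next state is $\bot$.
- **Special states.** The reward is $\mathbb I[a=1]$. The state $\bot$ is absorbing. From $\circ$, the agent stays with probability $1-1/H$, and otherwise moves to a uniform state.

With probability $1-\rho/2$, an episode begins at the *entry state*, which has label $i_1^m$ and all-ones memory. Otherwise it begins at a uniform state. The transitions and initial distributions do not involve $x$.

**Lemma 5.2 (Alignment).** Every such system is aligned, and $\pi^\star$ plays $x_i$ at every state with label $i$. With $\kappa=k3^{-k}/(4W)$, the gap at the entry state is at least $\kappa\epsilon$, and
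$$\kappa\epsilon\lambda_B\le\Delta_{\min}\le\frac{\epsilon\lambda_B}2,\qquad\frac\rho{6HS^2}\le C_{st}\le\frac\rho{2S}.$$
Neither $\Delta_{\min}$ nor $C_{st}$ depends on $x$ or on the label sequences.

### 5.3 Simulating the Systems without the Secret

Two kinds of reward depend directly on single bits of $x$: the last term of (5), and the rewards at ordinary states that are not live. The *stripped system* deletes the former and replaces the latter by fair coins.

**Lemma 5.3 (Stripping).** For every algorithm, the transcripts in a system and in its stripped version have total variation distance $o(1)$, uniformly over $x$ and the label sequences.

**Lemma 5.4 (Simulation).** Given $n^{9\beta+2}$ noisy $k$-parity samples of $x$, one can in polynomial time generate independent uniform label sequences and simulate $U$ episodes per agent in the resulting stripped system. The joint law of the labels and transcript is correct up to total variation distance $o(1)$.

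### 5.4 Proof of Theorem 3.3

Suppose that, for all large $n$, the algorithm has expected regret at most $\kappa MU\epsilon/(32n)$ on every system of Section 5.2. Draw the label sequences independently and uniformly. Let $\hat x_i$ be the majority first action over all episodes in which an agent with $i_1^m=i$ starts at its entry state.

For a fixed $i$, the fractions of such episodes at the different agents are independent, with mean at least $1/(2n)$. Since $M\ge n^2$, a Chernoff bound shows that, with probability $1-o(1)$, every $i$ has at least $MU/(4n)$ such episodes.

On this event, $\hat x\ne x$ forces a total gap of at least $\kappa\epsilon MU/(8n)$, by Lemma 5.2. Markov's inequality gives $\Pr(\hat x=x)\ge3/4-o(1)$.

By Lemmas 5.3 and 5.4, the same holds when the algorithm runs on the simulation. The simulator knows all transitions and initial distributions. By Lemma 5.2, it can compute $\Delta_{\min}$ and $C_{st}$ using any secret in place of $x$. We have recovered $x$ in polynomial time from $n^{9\beta+2}$ samples, contradicting Assumption 2.3.

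Hence, for infinitely many $n$, some system has expected regret $\Omega(MU\epsilon/n)$. By (4) and Lemma 5.2,
$$\frac{MU\epsilon}n=\frac{M\sqrt U}{n^3}=\frac M{n^5\epsilon}=\Theta\Big(\frac{\sqrt{M/\rho}}{n^5\Delta_{\min}}\Big)=\Omega\Big(\frac{\sqrt{M/C_{st}}}{S^7\Delta_{\min}}\Big).$$
The stated range of $C_{st}$ follows from $n^{-\theta}\le\rho<2n^{-\theta}$. ∎

## 6. Conclusion

Agreement on optimal actions is statistically sufficient for the full gap-dependent speedup in FRL. Under the sparse parity assumption, polynomial-time algorithms can guarantee only the speedup $\max\{1,\sqrt{MC_{st}}\}$, and one communication round achieves it. Our results determine the exponent of $M$ in bounds that hold for all $T$. We have not optimized the polynomial factors in $S,A,H$, which are large. It remains open to attain (1) with a model-free algorithm, or without knowing $\Delta_{\min}$ and $C_{st}$.

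---

**Organization of the appendix.** Appendix A discusses related work. Appendices B and C prove the lemmas of Sections 4 and 5.

## A. Related Work

**Heterogeneous and Multi-Task RL.** Zhang and Wang (2021) give gap-dependent bounds for tasks with nearby models. Woo et al. (2026) study agents with common dynamics and different known rewards. Alignment is the federated version of the $\pi^\star$-irrelevant abstraction of Li et al. (2006). The closest assumption is that of Malik et al. (2021), who study generalization across large MDPs with a shared optimal policy. Their lower bounds concern query complexity.

**Computational Hardness in RL.** Finding the best common policy for several known MDPs is NP-hard (Steimle et al., 2021), but this planning problem is easy for aligned agents. Hardness of learning is known for adversarial transitions (Abbasi-Yadkori et al., 2013), linear value functions (Kane et al., 2022) and rich observations (Golowich et al., 2024). The first and third of these results also use parities. In our setting every agent has a fixed, fully observed tabular MDP, and only the gain from collaboration is hard to obtain.

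**Techniques.** The upper bounds adapt known ideas: policy elimination (Dudík et al., 2011), layerwise exploration (Qiao et al., 2022; Zhang et al., 2022), disagreement-based analysis (Foster et al., 2021) and backward policy search (Bagnell et al., 2003). Krishnamurthy et al. (2025) study exponential error amplification in backward policy search. Our construction makes a similar amplification an obstacle for every efficient algorithm. The conversion of one noisy bit into a sequence of coin flips in Lemma 5.4 is in the spirit of Ma and Wu (2015) and Brennan et al. (2018).

## B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Existence.** Maximize $\sum_{m,s,a}\omega_m\log\tilde d_h^{m,q}(s,a)$ over $q$, omitting triples that have zero occupancy under all policies. The first-order condition in the direction of $\pi$ gives (2), with $SA$ in place of $(SA)^2$.

For one agent with action sets, use dynamic programming to maximize $\tilde d_h^\pi(s,a)$ for each $(s,a)$. Under the uniform mixture of these $SA$ policies, each ratio in (2) is at most $SA$.

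**Coverage.** Fix an agent and drop $m$. At visited pairs, Bernstein's inequality gives $|f_h-\mathbb P_h|\le\mathbb P_h/(4H)+3H\Lambda/\tilde N_h$ entrywise. Hence, at all pairs,
$$\tilde{\mathbb P}_h\le\mathbb P_h\le(1+1/H)\tilde{\mathbb P}_h+\frac{8H\Lambda}{\tilde N_h\vee1}.\tag{6}$$
In particular, $\tilde d\le d$. Both $\tilde N_h$ and $N_h$ are binomial with mean $Ld_h^{q_h}$. By a Chernoff bound, each is at least half its mean when that mean exceeds $8\Lambda$. In all cases,
$$\tilde N_h\vee1,\ N_h\vee1\ \ge\ L\tilde d_h^{q_h}/(8\Lambda).\tag{7}$$

Fix $\pi\in\Pi$, and define
$$D=\sum_{h,s,a}\frac{\tilde d_h^\pi}{\tilde d_h^{q_h}},\qquad e_h=\sum_{s,a}\big[d_h^\pi-(1+1/H)^{h-1}\tilde d_h^\pi\big]_+.$$
Then $e_1=0$. By (6) and $(1+1/H)^H<3$,
$$e_{h+1}\le e_h+24SH\Lambda\sum_{s,a}\frac{\tilde d_h^\pi}{\tilde N_h\vee1}.$$
Thus (7) gives $e_h\le192SH\Lambda^2D/L$, and
$$\Gamma(\pi)\le\sum_he_h+3\sum_{h,s,a}\frac{\tilde d_h^\pi}{N_h\vee1}\le\frac{216SH^2\Lambda^2D}L.$$
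By (2), the $\omega$-weighted average of $D$ over agents is at most $H(SA)^2$. Since $216S^3A^2H^3\le\Lambda^3$, the claim follows. ∎

### B.2 Proof of Lemma 4.2

Unrolling the Bellman equations gives
$$\langle\mu^m,\hat V^{m,\pi}-V^{m,\pi}\rangle=\sum_{h,s,a}v_h^{m,\pi}(s,a)\,\xi_h^m(s,a),\qquad\xi_h^m=\hat r_h^m-r_h^m+(\hat{\mathbb P}_h^m-\mathbb P_h^m)\hat V_{h+1}^{m,\pi}.$$
At unvisited pairs, $\xi_h^m\in[-H,0]$.

Fix $h$. Condition on all steering data, on the evaluation data for steps after $h$, and on the state-action pairs in the evaluation data for step $h$. This fixes $\hat V_{h+1}^{m,\pi}$ and $N_h^m$. No design $q_j$ uses this call's evaluation data, so the step-$h$ outcomes remain independent, with their true distributions.

Each outcome contributes a centered term with range of length at most $Hv_h^{m,\pi}/N_h^m$. By Hoeffding's inequality, their sum over all agents has absolute value at most
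$$H\Big(\Lambda\sum_{m,s,a}\frac{(v_h^{m,\pi})^2}{N_h^m\vee1}\Big)^{1/2}.$$
Sum over $h$, apply the Cauchy–Schwarz inequality, and use $H^3\Lambda\le\Lambda^4$. ∎

## C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

Draw three lists, each of $W^4$ independent uniform $k$-subsets of $[W]$. Let $\mathcal E_b$ be list number $b\bmod3$, translated to $I_b$. We show that both properties hold with probability tending to one as $w\to\infty$.

For (a), fix $t$ and $z$. A random set contains $t$ with probability $k/W$, and its other elements are then a uniform $(k-1)$-subset of the remaining steps. Independent sampling of $k-1$ steps produces a repetition or hits $t$ with probability at most $k^2/(2W)$. Therefore
$$\Big|\tfrac Wk\,\mathbb E\,\partial_t\psi_b(z)-\bar z_b^{\,k-1}\Big|\le k^2/W\le\delta/2.$$
By Hoeffding's inequality, $\partial_t\psi_b(z)$ deviates from its mean by more than $k\delta/(2W)$ with probability at most $2\exp(-k^2\delta^2W^2/8)$. A union bound over the $3W2^W$ choices proves (a).

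For (b), different windows that use the same list are disjoint. Any two entries that can intersect are therefore independent, and share at least $9$ steps with probability at most $(k^2/W)^9$. By periodicity, there are only $O(W^8)$ pairs to check. ∎

### C.2 Proof of Lemma 5.2

Let $\pi^\star$ play $x_i$ at label $i$, and $+1$ at the special states. It suffices to show that, at every state and step, deviating once and then following $\pi^\star$ strictly lowers the value. Backward induction then shows that $\pi^\star$ is the unique optimal policy and that these losses are the gaps.

At states that are not live, the transition does not depend on the action. The loss is $1$ at special states and $\epsilon\lambda_B/2$ at ordinary ones.

Consider a live state at step $h$ in block $b$, with arbitrary memory. Following $\pi^\star$ afterwards makes $z_t=1$ for all $t>h$. Moves to $\bot$ do not depend on the actions. At each block boundary, either the survival probability or the amplitude is halved, but not both. Since $h$ lies only in the windows $I_b,I_{b+1},I_{b+2}$, the loss is
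$$\frac{\epsilon\lambda_b}2\Big(\sum_{j=0}^22^{-j}\,\partial_h\psi_{b+j}(z)+\mathbb I[b\ge B-1]\Big).\tag{8}$$
By Lemma 5.1(a), each derivative is at least $-k\delta/W$.

If $b\le B-2$, the last two blocks of $I_{b+2}$ are all $+1$, so $\bar z_{b+2}\ge1/3$. The bracket in (8) is then at least
$$\frac kW\Big(\frac{3^{1-k}}4-\frac{7\delta}4\Big)=2\kappa.$$
If $b\ge B-1$, it is at least $1-2\delta\ge2\kappa$. The loss is thus at least $\kappa\epsilon\lambda_b$. Since $\lambda_1=1$, this proves the claims about the gaps. As the memory varies, the past coordinates of $z$ take all possible values, so $\Delta_{\min}$ does not depend on $x$ or the labels.

At each step, all states receive the same probability from the uniform draws. This probability is $\rho/(2S)$ at step $1$. At later steps it is at least
$$\frac\rho{2S}\Big(1-\frac1H\Big)^{H-1}\frac1{HS}\ge\frac\rho{6HS^2}.$$
It does not depend on $x$ or the labels, and ordinary states that are not live receive no other probability. Its minimum over steps is therefore $C_{st}$. ∎

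### C.3 Proof of Lemma 5.3

An episode meets a modified reward only if it starts from the uniform draw or survives all of the first $B_1$ blocks. Under any policy, this has probability at most $2\rho$.

Each modified mean lies in $[1/4,3/4]$ and changes by at most $\epsilon\lambda_B/2$. It contributes $O(\epsilon^2\lambda_B^2)$ to the Kullback–Leibler divergence per observation. By the chain rule and (4), the divergence between the transcripts is
$$O(MU\rho H\epsilon^2\lambda_B^2)=O(H/n^4).$$
Pinsker's inequality completes the proof. ∎

### C.4 Proof of Lemma 5.4

**Step 1: rewards from tapes.** For each agent $m$ and each entry $E$ of a list, let $y_E^m=\prod_{t\in E}x_{i_t^m}$. A *tape* for $(m,E)$ is a sequence of $U$ independent signs with mean $\epsilon y_E^m$. Each agent has $Q=O(\log n)$ tapes.

Independent tapes suffice to simulate the stripped system. At a live state at the end of block $b\ge3$, do the following with probability $\lambda_b/2$: choose a uniform $E\in\mathcal E_b$, read the next symbol $\xi$ of its tape, and pay $(1+a_E\xi)/2$. In all other cases at ordinary states, pay a fair coin. This gives the required means, and reads each tape at most once per episode.

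**Step 2: most tapes need no information.** Let $P_y$ be the law of a tape with mean $\epsilon y$. The law of the unordered pair $\{\tau,-\tau\}$ is the same under $P_{+1}$ and $P_{-1}$. Given this pair, the tape equals $\tau$ with probability $(1+y\,g(\tau))/2$, where
$$g(\tau)=\frac{P_{+1}(\tau)-P_{-1}(\tau)}{P_{+1}(\tau)+P_{-1}(\tau)}=\tanh\Big(\operatorname{artanh}(\epsilon)\sum_u\tau_u\Big).$$
We can therefore sample from $P_y$ by drawing $\tau\sim P_{+1}$ and multiplying it by a sign $\zeta$ with conditional mean $y\,g(\tau)$.

We have $|g(\tau)|\le2\epsilon|\sum_u\tau_u|$ and $\epsilon\sqrt U=n^{-2}$. By Hoeffding's inequality, $|g(\tau)|\le1/(2n)$ except with probability $e^{-\Omega(n^2)}$. The simulator aborts if this fails for any tape.

Otherwise, it *marks* each tape independently with probability $2|g(\tau)|\le1/n$. For an unmarked tape, $\zeta$ is a fair sign. For a marked tape, $\zeta$ is the sign of $g(\tau)$ times a noisy label for $y_E^m$. That label has mean $y_E^m/2$, so $\zeta$ has exactly the required mean.

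The simulator also aborts if some agent has more than $\beta$ marked tapes. This has probability at most $M(Q/n)^{\beta+1}=o(1)$. The marks have been chosen without using $x$ or the label sequences.

**Step 3: labels for the marked tapes.** For each agent, process the marked sets $E$ one at a time. Identify the coordinates of a parity sample with the steps of $E$ in increasing order. Draw fresh samples until one satisfies both conditions below:

- It agrees with the values $i_t^m$ already assigned for $t\in E$.
- Its other indices have not yet been used by this agent.

Assign those other indices to the remaining steps of $E$. The sample's label is the required noisy copy of $y_E^m$. After all marked sets are processed, fill the unassigned steps uniformly with unused indices.

Acceptance depends only on indices, and each new assignment is uniform among the unused indices. Hence the label sequences are independent, uniform and independent of the draws in Step 2. The noise variables of the accepted samples are also independent.

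By Lemma 5.1(b), at most $8(\beta-1)$ steps of $E$ are already assigned when $E$ is processed. For large $n$, a sample is thus accepted with probability at least $n^{-8\beta}$. Allow $n^{8\beta+1}$ attempts per marked tape, and abort if they all fail, which has probability at most $e^{-n}$ per tape. The total number of samples is at most
$$M\beta n^{8\beta+1}\le n^{9\beta+2}.$$

Finally, consider an ideal procedure that never aborts: it places no limit on marks or attempts, and draws $\zeta$ using the true $y_E^m$ when $|g(\tau)|>1/(2n)$. It has exactly the desired law. The simulator agrees with it unless an abort occurs, which has probability $o(1)$. All probabilities used are rational with polynomial bit length, so they can be sampled in polynomial time with exponentially small error. ∎
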